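# On the Exact Regret and Minimax Optimality of GP-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

GP-UCB is the standard method for maximizing a function in a reproducing kernel Hilbert space from noisy evaluations. Whitehouse, Wu and Ramdas showed that a horizon-dependent ridge parameter gives it regret $\widetilde O(T^{(3+\beta)/(2+2\beta)})$ under polynomial eigendecay of order $\beta$. They conjectured that this rate cannot be improved for GP-UCB, and suggested that other algorithms do better by exploiting the finite metric dimension of the domain. We address both points for general kernels. First, for every continuous kernel of infinite rank on a compact space, the worst-case regret of their algorithm under its best admissible ridge parameter is $n_T\sqrt T$ up to logarithmic factors, where $n_T$ is the fixed point of the maximum information gain. Second, for every kernel whose information gain has growth exponent $1/\beta\in(0,1)$, the algorithm attains the minimax regret exponent if and only if the action set has the largest possible metric entropy exponent, $2/(\beta-1)$. In particular, $T^{(3+\beta)/(2+2\beta)}$ is the exact minimax rate under polynomial eigendecay, and the benchmark $\sqrt{T\gamma_T}$ is unattainable in general. The same exponent is minimax for high-dimensional squared exponential kernels with polynomially growing lengthscales.

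## 1 Introduction

Many tasks in experimental design and hyperparameter tuning require optimizing a function that can only be evaluated noisily, one point at a time. The kernelized bandit problem models such a function as an element $f$ of the reproducing kernel Hilbert space (RKHS) $H$ of a known kernel $k$ on a set $\mathcal X$. In round $t$, the learner picks $X_t\in\mathcal X$ and sees $Y_t=f(X_t)+\xi_t$. Its regret is
$$R_T:=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}f(x)-f(X_t)\Big).$$
We use the model of Whitehouse, Wu and Ramdas [22], with the norm and noise bounds normalized to one.

**Assumption 1.** We have $\|f\|_H\le1$, and each $\xi_t$ is $1$-subGaussian given $X_{1:t}$ and $Y_{1:t-1}$.

An *instance* is a function and a noise process satisfying Assumption 1. The minimax regret $R_T^*$ is the infimum over algorithms of the supremum over instances of $\mathbb E R_T$.

Classical analyses of the Gaussian process upper confidence bound algorithm, GP-UCB [16, 4], give regret $\widetilde O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. This can be superlinear. By letting the ridge parameter grow with $T$, [22] obtained the sublinear rate $\widetilde O(T^{(3+\beta)/(2+2\beta)})$ for kernels with bounded eigenfunctions and eigenvalues $O(j^{-\beta})$. Elimination algorithms [19, 3, 11] achieve $\widetilde O(\sqrt{T\gamma_T})=\widetilde O(T^{(1+\beta)/(2\beta)})$ when the domain can be discretized with polynomially many points. That rate is a lower bound for general kernels [12], and is commonly treated as the target.

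The conclusion of [22] conjectures that its analysis of GP-UCB is unimprovable, and offers metric dimension as a heuristic explanation for the gap. Lower bounds for GP-UCB have since been found for Matérn kernels [21] and for specially constructed kernels [23]. Two general questions remain. What is the regret of GP-UCB for a given kernel? And for which kernels can another algorithm do better? Appendix A discusses earlier work in more detail.

### 1.1 Contributions

1. In Section 3, we prove that the tuned bound of [22] is tight, up to logarithms, for **every** continuous kernel of infinite rank (Theorem 1). We assume no smoothness, stationarity or eigendecay. The main new tool is a stability inequality, which says that any two action sequences that nearly maximize posterior variance have comparable covariance operators.

2. In Section 4, we characterize the kernels with polynomial information gain for which GP-UCB has the minimax exponent (Theorem 2). They are exactly those with maximal metric entropy exponent. The main new tool is a bound on how quickly any adaptive algorithm can learn a subGaussian prior.

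3. We then show that $T^{(3+\beta)/(2+2\beta)}$ is the minimax rate, up to constants, under the assumptions of [22]. We also show that every exponent between $(1+\beta)/(2\beta)$ and $(3+\beta)/(2+2\beta)$ is minimax for some kernel with information gain exponent $1/\beta$ (Theorem 3).

Throughout, GP-UCB means the algorithm of [22], whose confidence radius comes from self-normalized concentration. Our lower bounds also cover every larger radius. They do not cover smaller ones, such as polylogarithmic radii.

## 2 Background and Problem Statement

**Assumption 2.** The set $\mathcal X$ is a compact metric space, $k$ is continuous with $k(x,x)\le1$, and $H$ is infinite dimensional.

**Notation.** Write $\phi(x):=k(\cdot,x)$ and $\ell:=1+\log(1+T)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants. Given a ridge parameter $\rho$ and actions $X_1,X_2,\dots$, let
$$V_t:=\sum_{s\le t}\phi(X_s)\phi(X_s)^\top,\qquad A_t:=\rho\,\mathrm{id}+V_t,\qquad L_t:=\log\det(\mathrm{id}+V_t/\rho),$$
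$$f_t:=A_t^{-1}\sum_{s\le t}Y_s\phi(X_s),\qquad w_t(x):=\|A_t^{-1/2}\phi(x)\|,\qquad \bar w_t:=\max_x w_t(x),\qquad a_t:=w_{t-1}(X_t)^2.$$
The sequence $\bar w_t$ is nonincreasing. If $E_t$ is the span of the eigenvectors of $V_t$ with eigenvalue at least $\rho$, then
$$\dim E_t\le L_t/\log2\le\tfrac32L_t,\qquad \mathrm{dist}(\phi(x),E_t)^2\le2\rho\,\bar w_t^2\quad\text{for all }x. \tag{1}$$

**Information gain.** Let $\gamma_T(\rho)$ be the maximum of $L_T/2$ over all action sequences. It is continuous and decreasing in $\rho$, while $\rho\gamma_T(\rho)$ is nondecreasing and at most $T/2$. Repeating each action $j$ times shows that
$$\gamma_t(\rho)\le\gamma_T(j\rho)\qquad\text{whenever } jt\le T. \tag{2}$$
Define $n_T$ as the unique solution of
$$\gamma_T(n_T)=n_T .$$
Then $n_T\le\sqrt T$. Repeating three actions with linearly independent features gives $\gamma_T(\log T)\ge(\frac32-o(1))\log T$, so $n_T\ge\log T$ for large $T$.

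**Concentration and anti-concentration.** We use two known results.

**Fact 1** ([1]; Theorem 1 and Lemmas 4 and 5 of [22]). *Let $\rho\ge1$. Every action sequence satisfies $a_t\le1/\rho$ and $\sum_{s\le t}a_s\le2L_t\le4\gamma_t(\rho)$. With probability at least $1-1/T$, for all $t$ and $x$,*
$$|f_t(x)-f(x)|\le\big(\sqrt{L_t+2\log T}+\sqrt\rho\,\|f\|_H\big)w_t(x).$$
*If the noise is zero, this holds surely, without the term $\sqrt{L_t+2\log T}$.*

**Fact 2** (Sudakov minoration; see [20, Chapter 5]). *If $z_1,\dots,z_N$ in a Euclidean space have pairwise distances at least $\varepsilon$, and $G$ is standard Gaussian, then $\mathbb E\max_i\langle G,z_i\rangle\ge c\varepsilon\sqrt{\log N}$.*

## 3 The Regret of GP-UCB for an Arbitrary Kernel

> **Algorithm 1: GP-UCB** (as in [22], with confidence parameter $1/T$)
>
> **Input:** horizon $T$, ridge parameter $\rho\ge1$, and a fixed tie-breaking rule.
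>
> **For** $t=1,\dots,T$:
> 1. Set $U_{t-1}:=\sqrt{L_{t-1}+2\log T}+\sqrt\rho$.
> 2. Play $X_t\in\arg\max_x\{f_{t-1}(x)+U_{t-1}w_{t-1}(x)\}$ and observe $Y_t$.

The proof of Theorem 2 in [22] gives
$$\mathbb ER_T\le C\sqrt{T\gamma_T(\rho)\big(\gamma_T(\rho)+\rho+\log T\big)}+2. \tag{3}$$
Call $\rho$ *admissible* if $1\le\rho\le T/\log^2T$ and $\gamma_T(\rho)\le\sqrt T$. For every other $\rho\ge1$, the right side of (3) is $\Omega(T/\log T)$. Let $R_T^{\rm UCB}$ be the worst-case expected regret of Algorithm 1, minimized over admissible $\rho$.

**Theorem 1.** *Let $k$ satisfy Assumption 2. For all $T\ge T_0(k)$ and every admissible $\rho$, the following hold.*

*(a) If $\rho\ge n_T$, there is $f$ with $\|f\|_H\le1$ such that, under every noise process allowed by Assumption 1, with probability at least $1-1/T$,*
$$R_T\ge c\,\ell^{-3/2}\sqrt{\rho\gamma_T(\rho)T}\ge c\,\ell^{-3/2}n_T\sqrt T.$$

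*(b) If $\rho<n_T$, there is a noiseless instance on which $R_T\ge c\,\ell^{-3}n_T\sqrt T$.*

*Both statements remain true if $U_t$ is replaced by any larger data-dependent radius. Consequently,*
$$c\,\ell^{-3}\,n_T\sqrt T\ \le\ R_T^{\rm UCB}\ \le\ C\,n_T\sqrt T .$$

Thus the choice $\rho=n_T$, which balances the two terms in the analysis of [22], is optimal among admissible choices up to logarithms, for every kernel. At this choice the bound is also attained under Gaussian noise.

**Proof Sketch for Theorem 1.** A regularized D-optimal design supplies a family of peaked functions $f^x$, which Ma and Scarlett [12] also use. A run with small regret on $f^x$ must stay close to $x$ in a suitable geometry. It therefore leaves some other peak $x'$ almost unexplored. When $\rho\ge n_T$, the exploration bonus at $x'$ is then too large to have been passed over.

When $\rho<n_T$, this comparison fails, because the bonus may be dominated by many fine directions unrelated to the peaks. We instead compare two runs, on $f^x$ and on $f^{x'}$. Both nearly maximize posterior variance, and we show that this keeps their covariance operators close. They therefore cannot concentrate around two different peaks, so one of them has large regret. Appendix B contains the full proof. ∎

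## 4 When Is GP-UCB Minimax Optimal?

Let $h(\varepsilon)$ be the logarithm of the largest number of actions whose features $\phi(x)$ have pairwise distances at least $\varepsilon$. Define the information gain and entropy exponents by
$$\frac1\beta:=\limsup_{T\to\infty}\frac{\log\gamma_T(1)}{\log T},\qquad p:=\limsup_{\varepsilon\to0}\frac{\log h(\varepsilon)}{\log(1/\varepsilon)}.$$
Define the regret exponents by
$$r^*:=\limsup_{T\to\infty}\frac{\log R^*_T}{\log T},\qquad r^{\rm UCB}:=\limsup_{T\to\infty}\frac{\log R^{\rm UCB}_T}{\log T}.$$

**Theorem 2.** *Let $k$ satisfy Assumption 2 with $1<\beta<\infty$, and put $q:=2/(\beta-1)$. Then $0\le p\le q$, and*
$$r^{\rm UCB}=\frac{3+\beta}{2+2\beta}=1-\frac1{2+2q},\qquad r^*\le1-\frac1{2+q+p}.$$
*If $\beta p>1$, then also*
$$r^*\ge1-\frac1{2\beta p-2}.$$
*In particular,*
$$r^{\rm UCB}=r^*\quad\Longleftrightarrow\quad p=\frac2{\beta-1}.$$

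The exponent of GP-UCB depends only on the information gain, whereas the minimax exponent also depends on the entropy. The rate $\sqrt{T\gamma_T(1)}$ has exponent $1-1/(2+q)$. It is therefore unattainable for every kernel with $2\beta p>4+q$.

A Hölder continuous kernel on a compact subset of $\mathbb R^d$ has $h(\varepsilon)=O(\log(1/\varepsilon))$, so $p=0$. This gives the following.

**Corollary 1.** *Algorithm 1 with admissible regularization misses the minimax exponent for every Hölder continuous kernel on a compact subset of $\mathbb R^d$ with $1<\beta<\infty$. For the Matérn-$\nu$ kernel on $[0,1]^d$, where $\beta=(2\nu+d)/d$ [7], its exponent is exactly $(\nu+2d)/(2\nu+2d)$.*

The next result gives kernels at the other end of the range, and at every point in between. Its implicit constants may depend on the parameters of the kernel.

**Theorem 3.** *Fix $\beta>1$.*

*(a) If $k$ has uniformly bounded Mercer eigenfunctions and eigenvalues $O(j^{-\beta})$, then $R_T^{\rm UCB}=O(T^{(3+\beta)/(2+2\beta)})$. The continuous stationary kernel*
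$$k(x,y)=\zeta(\beta)^{-1}\sum_{j\ge1}j^{-\beta}\cos\big(2\pi3^j(x-y)\big),\qquad x,y\in[0,1],$$
*satisfies these conditions and has $R_T^*=\Theta(T^{(3+\beta)/(2+2\beta)})$.*

*(b) For the squared exponential kernel*
$$k(x,y)=\exp\Big(-\tfrac12\sum_{j=1}^d j^{-\beta}(x_j-y_j)^2\Big)\quad\text{on }[0,1]^d,$$
*both $R_T^*$ and $R_T^{\rm UCB}$ equal $T^{(3+\beta)/(2+2\beta)+o(1)}$, uniformly over $T^{1/(1+\beta)}\le d\le\infty$.*

*(c) For every $p\in[0,q]$, some kernel with exponents $\beta$ and $p$ has $r^*=1-1/(2+q+p)$.*

By part (a), no algorithm improves on the rate of [22] under the assumptions made there. Guarantees of order $\sqrt{T\gamma_T}$ need a further hypothesis, such as a polynomial-size discretization.

**Proof Sketch for Theorems 2 and 3.** The value of $r^{\rm UCB}$ follows from Theorem 1. The upper bound on $r^*$ comes from elimination on an $\varepsilon$-net, with the ridge parameter matched to the entropy of the net.

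For the lower bound, we project away the leading directions of the feature set. The remaining features are short, but if the entropy is large, exponentially many of them stay separated. Fact 2 then yields a subGaussian prior on the unit ball of $H$ whose expected maximum is large compared with its pointwise fluctuations. We show that no adaptive algorithm learns such a prior quickly. Appendices C and D contain the full proofs. ∎

## 5 Conclusion

For every kernel considered here, the regret of optimally regularized GP-UCB is governed by the fixed point $n_T$. Among kernels with polynomial information gain, metric entropy decides whether its exponent is minimax. This confirms the conjecture of [22] for their algorithm over admissible ridge parameters, and turns their metric dimension heuristic into a necessary and sufficient condition.

Three questions remain. Theorem 1(b) uses a noiseless instance, which Assumption 1 permits, and we have not proved it under Gaussian noise. Theorem 2 compares exponents, so it does not detect subpolynomial gaps. Finally, for $0<p<q$ we determine the largest possible minimax exponent, but not the minimax exponent of each individual kernel.

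## Appendix A: Related Work

The closest result to Theorem 1 is that of Wang and Zhang [21]. They prove a lower bound for GP-UCB with Matérn kernels, assuming prescribed polynomial schedules and a uniform confidence condition. At the tuning of [22], their bound already gives the exponent $(\nu+2d)/(2\nu+2d)$. Their proof uses Sobolev bumps with disjoint supports, which a general RKHS need not contain. Xu [23] constructs kernels on which two specified calibrations of GP-UCB have linear regret. Lattimore and Szepesvári [10] show that optimism can be asymptotically suboptimal on individual linear bandits. The results of [9, 6] answer the question of [18] about confidence widths, but concern general adaptive designs rather than the trajectory of GP-UCB.

Algorithm-independent lower bounds were obtained for Matérn and squared exponential kernels in [15]. Ma and Scarlett [12] prove the bound $\Omega(\sqrt{T\gamma_T/\log T})$ for general continuous kernels, and nearly match it under a Hölder condition. The design in Lemma 1 and the functions $f^x$ below are the ones they use, building on [8, 3]. Theorem 2 gives a polynomially larger lower bound when the entropy is high.

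For linear bandits, the $d\sqrt T$ lower bound on special action sets is classical [5], and Theorem 3(a) and (b) are nonparametric relatives of it. Gaussian width lower bounds for non-adaptive algorithms appear in [13], which also shows that adaptivity can help polynomially. Our Lemma 7 holds for adaptive algorithms. The algorithm in Lemma 8 is a standard one, in the style of [11], and the lower bound in Theorem 3(c) uses parallel bandit games as in [2].

## Appendix B: Technical Lemmas for Theorem 1

We start with a regularized form of the Kiefer–Wolfowitz theorem. For $\lambda>0$, let $\pi$ maximize $\log\det(\mathrm{id}+M/\lambda)$ over probability measures on $\mathcal X$, where $M:=\int\phi\phi^\top d\pi$. A maximizer exists, since these measures form a weakly compact set and $\pi\mapsto M$ is continuous in trace norm. Let $\Gamma$ be the maximum value, and set
$$B:=M+\lambda\,\mathrm{id},\qquad m:=\mathrm{tr}(MB^{-1}),\qquad\psi(x):=m^{-1/2}B^{-1/2}\phi(x).$$

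**Lemma 1.** *(a) We have $\|\psi(x)\|\le1$ for all $x$, with equality on $\operatorname{supp}\pi$, and $\int\psi\psi^\top d\pi\preceq\mathrm{id}/m$.*

*(b) If $T\lambda\ge1$, then $2\gamma_T(T\lambda)\le\Gamma\le\ell m$.*

*(c) We have $m\to\infty$ as $\lambda\to0$.*

*Proof.* The derivative of the objective from $\pi$ toward the point mass at $x$ is $\|B^{-1/2}\phi(x)\|^2-m$. It is nonpositive and continuous in $x$, and its $\pi$-average is zero. Together with $M\preceq B$, this proves (a).

Comparing $\pi$ with empirical measures gives $2\gamma_T(T\lambda)\le\Gamma$. Each eigenvalue $u$ of $M/\lambda$ is at most $1/\lambda$, so $\log(1+u)\le(1+\log(1+1/\lambda))\frac u{1+u}$. Summing gives $\Gamma\le(1+\log(1+1/\lambda))m$, which proves (b).

For each $j$, the uniform measure on $j$ actions with linearly independent features gives $\Gamma\ge j\log(1+c_j/\lambda)$ for some $c_j>0$. Hence $\liminf_{\lambda\to0}m\ge j$, which proves (c). ∎

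For $x\in\operatorname{supp}\pi$ and $\Delta>0$, define $f^x(y):=\Delta\langle\psi(x),\psi(y)\rangle$. Then
$$|f^x|\le\Delta=f^x(x),\qquad\|f^x\|_H\le\Delta/\sqrt{\lambda m}. \tag{4}$$
Call a sequence $X_{1:T}$ *$\eta$-good for $x$* if its regret on $f^x$ is at most $\eta\Delta T$. By Lemma 1(a), such a sequence satisfies
$$\sum_{t\le T}\|\psi(X_t)-\psi(x)\|^2\le2\eta T. \tag{5}$$

The next lemma shows that a good sequence neglects some other peak.

**Lemma 2.** *Suppose $m>8$, $\eta\le1/32$, and $X_{1:T}$ is $\eta$-good for $x$. Then there are $x'\in\operatorname{supp}\pi$ and $g\in H$ such that*
$$g(x')\ge\frac34,\qquad\langle g,A_Tg\rangle\le\frac{4\eta T+\rho/\lambda}m .$$
*Moreover, $\sum_tg(X'_t)^2\ge T/4$ for every sequence $X'_{1:T}$ that is $\eta$-good for $x'$.*

*Proof.* Let $P$ be the orthogonal projection onto $\psi(x)^\perp$. Draw $x'\sim\pi$ and put $g(y):=\langle\psi(x'),P\psi(y)\rangle$, so that $\|g\|_H^2\le1/(\lambda m)$. By Lemma 1(a) and (5),
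$$\mathbb E\sum_tg(X_t)^2\le\frac1m\sum_t\|P\psi(X_t)\|^2\le\frac{2\eta T}m,\qquad\mathbb E\langle\psi(x'),\psi(x)\rangle^2\le\frac1m.$$
By Markov's inequality, some $x'$ satisfies both $\sum_tg(X_t)^2\le4\eta T/m$ and $\langle\psi(x'),\psi(x)\rangle^2\le1/4$. This gives the first two claims.

Finally, $|g(y)-g(x')|\le\|\psi(y)-\psi(x')\|$. Applying (5) to $X'$ and using the triangle inequality in $\mathbb R^T$,
$$\Big(\sum_tg(X_t')^2\Big)^{1/2}\ge\big(\tfrac34-\sqrt{2\eta}\big)\sqrt T\ge\tfrac12\sqrt T.\qquad∎$$

We now prove the stability inequality. Define the *deficit* of an action sequence by
$$\mathcal D:=\sum_{t\le T}\big[2(\bar w_{t-1}^2-a_t)+a_t^2\big].$$
The first term measures how far each action is from maximizing posterior variance. The second accounts for discrete time.

**Lemma 3.** *Let $X_{1:T}$ and $X'_{1:T}$ be any two sequences, with the same $\rho$, and mark quantities of the second with primes. Then $A_T'\preceq(2+\mathcal D+\mathcal D')A_T$.*

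*Proof.* All the operators equal $\rho\,\mathrm{id}$ on the orthogonal complement of the played features. We may therefore work in the span of those features, of dimension $N$ say. Let
$$J_t:=\mathrm{tr}(A_t^{-1}A_t')+\mathrm{tr}(A_t'^{-1}A_t)-2N,$$
so that $J_0=0$.

Fix $t$, and write $A=A_{t-1}$, $A'=A'_{t-1}$, $v=\phi(X_t)$ and $z=v^\top A^{-1}A'A^{-1}v$. The Sherman–Morrison formula gives
$$\mathrm{tr}(A_t^{-1}A_t')-\mathrm{tr}(A^{-1}A')=w_t(X_t')^2-\frac z{1+a_t}.$$
By Cauchy–Schwarz, $a_t^2\le z\cdot v^\top A'^{-1}v\le z\,\bar w_{t-1}'^2$. The arithmetic–geometric mean inequality then gives
$$\frac z{1+a_t}+\bar w_{t-1}'^2\ge\frac{2a_t}{\sqrt{1+a_t}}\ge2a_t-a_t^2 .$$
So the first trace in $J_t$ increases by at most $\bar w_{t-1}^2+\bar w_{t-1}'^2-2a_t+a_t^2$. Adding the symmetric bound and summing over $t$ yields $J_T\le\mathcal D+\mathcal D'$.

If $s_i$ are the eigenvalues of $A_T^{-1/2}A_T'A_T^{-1/2}$, then $J_T=\sum_i(s_i+s_i^{-1}-2)\ge\max_is_i-2$. ∎

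We use the selection rule of GP-UCB through one inequality. Suppose $|f|\le\Delta$ and $|f_{t-1}-f|\le b\,w_{t-1}$ everywhere. Comparing the index of $X_t$ with that of a maximizer of $w_{t-1}$ gives
$$(U_{t-1}-b)\big(\bar w_{t-1}-\sqrt{a_t}\big)\le2b\sqrt{a_t}+2\Delta. \tag{6}$$
The arguments below use only lower bounds on $U_{t-1}$, so they apply to larger radii as well.

**Lemma 4.** *Write $n=n_T$. Suppose $1\le\rho<n$, $\gamma_T(\rho)\le\sqrt T$ and $0<\kappa\le1/16$. Set $\lambda=n/T$ and $\Delta=\kappa n/\sqrt{\ell T}$. Then $\|f^x\|_H\le\kappa$, and the noiseless run of GP-UCB on $f^x$ satisfies*
$$\mathcal D\le C\big(\kappa\sqrt\ell+\kappa^2\ell\big)n+Cn/\rho.$$

*Proof.* Lemma 1(b) gives $m\ge2n/\ell$. Hence $\Delta\le\kappa\sqrt{\lambda m}$, and $\|f^x\|_H\le\kappa$ by (4). By Fact 1, we may apply (6) with $b=\kappa\sqrt\rho\le U_{t-1}/2$. This gives
$$e_t:=\bar w_{t-1}-\sqrt{a_t}\le\frac{4(\kappa\sqrt{\rho a_t}+\Delta)}{U_{t-1}}. \tag{7}$$
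Since $U_{t-1}\ge\sqrt\rho$, it follows that
$$\sqrt\rho\,\bar w_{t-1}\le\tfrac54\sqrt{\rho a_t}+4\Delta. \tag{8}$$

Let $S_t:=\sum_{s\le t}a_s$. Fact 1 gives $U_{t-1}^2\ge L_{t-1}+1\ge(1+S_t)/2$. Therefore
$$Q:=\sum_{t\le T}\frac{a_t}{U_{t-1}^2}\le2\log(1+S_T)\le2\ell,\qquad\rho S_T\le4\rho\gamma_T(\rho)\le4n^2.$$
We have $\mathcal D=\sum_t(4\sqrt{a_t}\,e_t+2e_t^2+a_t^2)$, and we bound the three sums in turn.

*The first sum.* By (7) and Cauchy–Schwarz,
$$\sum_t\sqrt{a_t}\,e_t\le4\kappa\sqrt{\rho S_TQ}+4\Delta\sqrt{TQ}\le C\kappa\sqrt\ell\,n.$$

*The second sum.* By (7),
$$\sum_te_t^2\le32\kappa^2\rho Q+32\sum_t\Delta^2/U_{t-1}^2.$$
Rounds with $L_{t-1}\ge m/3$ contribute at most $3T\Delta^2/m\le3\kappa^2n$ to the last sum.

Now suppose $L_{t-1}<m/3$. By (1), the subspace $F:=B^{-1/2}E_{t-1}$ has dimension at most $m/2$. Lemma 1(a) and (1) give
$$\frac12\le1-\frac{\dim F}m\le\int\mathrm{dist}(\psi(y),F)^2\,d\pi(y)\le\frac{2\rho\,\bar w_{t-1}^2}{\lambda m}.$$
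Combining this with (8) and $4\Delta\le\sqrt{\lambda m}/4$ yields $\lambda m\le25\rho a_t$. Hence $\Delta^2\le25\kappa^2\rho a_t$, and these rounds contribute at most $25\kappa^2\rho Q$. As $\rho<n$, we conclude that $\sum_te_t^2\le C\kappa^2\ell n$.

*The third sum.* Let $j=\lceil n/\rho\rceil$ and $\tau=\lfloor T/j\rfloor\ge\rho T/(4n)$. By (2), $\gamma_\tau(\rho)\le\gamma_T(j\rho)\le n$. Hence $S_\tau\le4n$ and $\sum_{t\le\tau}a_t^2\le4n/\rho$.

Some $t\le\tau$ has $a_t\le4n/\tau\le16n^2/(\rho T)$. By (8) and monotonicity, $\sqrt\rho\,\bar w_\tau\le6n/\sqrt T$. Since $S_T\le4\sqrt T$ and $n\le\sqrt T$,
$$\sum_{t>\tau}a_t^2\le\bar w_\tau^2S_T\le144\,n/\rho.\qquad∎$$

**Proof of Theorem 1.**

*Part (a).* Set
$$\eta=10^{-5}/\ell,\qquad\lambda=\rho/(\eta T),\qquad\Delta=\sqrt{\lambda m}/24.$$
Admissibility gives $\lambda=O(1/\log T)$, so $m>8$ for large $T$. Fix $x\in\operatorname{supp}\pi$ and let $f=f^x$, which has norm at most $1/2$. We work on the event of Fact 1.

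Since $\gamma_T(\rho)\le\rho$ and $\log T\le\rho$, inequality (6) holds with
$$b=\sqrt{L_{t-1}+2\log T}+\tfrac12\sqrt\rho\le\tfrac52\sqrt\rho,\qquad U_{t-1}-b\ge\tfrac12\sqrt\rho.$$
Thus $\bar w_T\le11\sqrt{a_t}+4\Delta/\sqrt\rho$ for every $t\le T$. Squaring and averaging gives
$$\bar w_T^2\le\frac{484L_T}T+\frac m{18\eta T}. \tag{9}$$

Suppose the run is $\eta$-good for $x$. Lemma 2 and Cauchy–Schwarz give
$$\bar w_T^2\ge\frac{g(x')^2}{\langle g,A_Tg\rangle}\ge\frac{9}{16}\cdot\frac m{5\eta T}\ge\frac m{9\eta T}. \tag{10}$$

To bound $L_T$, let $W:=\sum_t(\phi(X_t)-\phi(x))(\phi(X_t)-\phi(x))^\top$. Then $V_T\preceq2T\phi(x)\phi(x)^\top+2W$, and $\mathrm{tr}(B^{-1}W)\le2\eta Tm$ by (5). Monotonicity and concavity of the log-determinant give
$$L_T\le\log(1+2T)+\log\det\Big(\mathrm{id}+\frac M\lambda+\frac{2W}\rho\Big)\le\ell+\Gamma+\frac{2\lambda}\rho\mathrm{tr}(B^{-1}W)\le\ell+\ell m+4m\le6\ell m .$$
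With (9) and (10), this forces $\eta\ell\ge1/(18\cdot484\cdot6)>10^{-5}$, a contradiction.

The run is therefore not $\eta$-good. By Lemma 1(b) and $T\lambda\ge\rho\ge n_T$,
$$R_T>\eta\Delta T\ge\frac\eta{24}\sqrt{\frac{2T\cdot T\lambda\,\gamma_T(T\lambda)}\ell}\ge c\ell^{-3/2}\sqrt{T\rho\gamma_T(\rho)}\ge c\ell^{-3/2}n_T\sqrt T.$$

*Part (b).* Take $n$, $\lambda$ and $\Delta$ as in Lemma 4, with $\kappa=c_0\ell^{-3/2}$. Recall that $n\le\ell m/2$. For a small enough absolute constant $c_0$, the noiseless run on each $f^x$ then has $\mathcal D\le m/20+Cn/\rho$.

Let $\eta\le1/32$, and suppose that for every $x\in\operatorname{supp}\pi$ this run is $\eta$-good for $x$. Fix one $x$, take $x'$ and $g$ from Lemma 2, and apply Lemma 3 to the runs on $f^x$ and $f^{x'}$. For an absolute constant $C_1\ge1$,
$$\frac m{16\eta+4\rho/n}\le\frac{\langle g,A_T'g\rangle}{\langle g,A_Tg\rangle}\le\frac m{10}+\frac{C_1n}\rho .$$
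Multiplying out and using $1\le\rho<n\le\ell m/2$, we get
$$m\le0.45\,m+8C_1\eta\ell m+4C_1.$$
With $\eta=1/(32C_1\ell)$, this says $m\le14C_1$. But $\lambda\le T^{-1/2}$, so Lemma 1(c) rules this out for large $T$. Hence some $f^x$ has $R_T>\eta\Delta T=c\ell^{-3}n_T\sqrt T$.

Finally, $\rho=n_T$ is admissible for large $T$, and (3) gives the upper bound on $R_T^{\rm UCB}$. ∎

## Appendix C: Technical Lemmas for Theorem 2

Let $K(\varepsilon)$ be the least dimension of a subspace of $H$ lying within distance $\varepsilon$ of every $\phi(x)$. Apply Fischer's determinant inequality to this subspace and its complement, and bound the second log-determinant by a trace. As in the truncation argument of [17], this gives
$$2\gamma_T(\rho)\le K(\varepsilon)\,\ell+T\varepsilon^2/\rho\qquad(\rho\ge1). \tag{11}$$

**Lemma 5.** *Let $\alpha:=\limsup_T\log\gamma_T(1)/\log T$ and $q_K:=\limsup_{\varepsilon\to0}\log K(\varepsilon)/\log(1/\varepsilon)$. If $\alpha<1$ or $q_K<\infty$, then*
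$$q_K=\frac{2\alpha}{1-\alpha},\qquad p\le q_K,\qquad\limsup_{T}\frac{\log n_T}{\log T}=\frac\alpha{1+\alpha}.$$

*Proof.* For $q'>q_K$, use (11) with $\rho=1$ and $\varepsilon=T^{-1/(2+q')}$. This gives $\alpha\le q'/(2+q')$.

Conversely, let $\alpha<\alpha'<1$. Choose $t$ actions, each maximizing the current $w$ with $\rho=1$. Fact 1 gives $\bar w_t^2\le4\gamma_t(1)/t$. For large $t$, (1) then yields a subspace of dimension at most $3t^{\alpha'}$ within squared distance $8t^{\alpha'-1}$ of every feature. Hence $q_K\le2\alpha'/(1-\alpha')$. This proves the first identity.

Features that are $4\varepsilon$-separated remain $2\varepsilon$-separated after projection onto the subspace defining $K(\varepsilon)$. A volume bound gives $h(4\varepsilon)\le K(\varepsilon)\log(1+1/\varepsilon)$, so $p\le q_K$.

For $q'>q_K$, take $\varepsilon=T^{-1/(2+2q')}$ and $\rho=\varepsilon\sqrt T=\varepsilon^{-q'}$. By (11), $\gamma_T(\rho)\le\rho$ for large $T$, so $n_T\le T^{q'/(2+2q')}$. This exponent tends to $\alpha/(1+\alpha)$ as $q'\downarrow q_K$.

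For $0<\alpha'<\alpha$, infinitely many $t$ have $\gamma_t(1)\ge j:=\lfloor t^{\alpha'}\rfloor$. By (2), $\gamma_{jt}(j)\ge j$, so $n_{jt}\ge j$. This gives the matching lower bound. ∎

The next lemma limits how fast a subGaussian prior can be learned. For a non-Gaussian prior, the posterior variance at an adaptively chosen point may far exceed the prior variance. We handle this by bounding the mutual information and the movement of the posterior mean in terms of each other. Inequality (12) below follows the idea of [14].

**Lemma 6.** *Let $\theta$ be a finitely supported random element of a Hilbert space, with $\mathbb Ee^{\langle u,\theta\rangle}\le e^{\|u\|^2/2}$ for all $u$. Let $f(x)=\langle\theta,\chi(x)\rangle$, where $\chi$ is continuous and $\|\chi(x)\|\le r$. Under independent standard Gaussian noise, every algorithm satisfies*
$$\mathbb ER_T\ge T\Big(\mathbb E\max_xf(x)-r^2\sqrt T\Big).$$

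*Proof.* By conditioning on its internal randomness, we may assume the algorithm is deterministic. Let $\mathcal F_t$ be the history, let $\theta_t:=\mathbb E[\theta\mid\mathcal F_t]$, and let $I_t$ be the mutual information between $\theta$ and $\mathcal F_t$.

By the Donsker–Varadhan inequality, the relative entropy of the posterior with respect to the prior is at least $\langle u,\theta_t\rangle-\|u\|^2/2$ for every $u$. Taking $u=\theta_t$ and averaging gives
$$\mathbb E\|\theta_t\|^2\le2I_t. \tag{12}$$

Let $v_s:=\mathrm{Var}(f(X_s)\mid\mathcal F_{s-1})$. The chain rule and the Gaussian maximum entropy bound give
$$2I_t\le\sum_{s\le t}\mathbb E\log(1+v_s).$$

Put $Z_s:=\langle\theta_s-\theta_{s-1},\chi(X_s)\rangle$. Conditionally on $\mathcal F_{s-1}$, the covariance of $Z_s$ and $Y_s$ is $v_s$, and the variance of $Y_s$ is $1+v_s$. Hence
$$\mathbb E[Z_s^2\mid\mathcal F_{s-1}]\ge\frac{v_s^2}{1+v_s}\ge\log^2(1+v_s).$$
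The last step is $\sinh y\ge y$ with $e^{2y}=1+v_s$.

By Cauchy–Schwarz, orthogonality of martingale increments and (12),
$$(2I_t)^2\le t\sum_{s\le t}\mathbb EZ_s^2\le tr^2\,\mathbb E\|\theta_t\|^2\le tr^2\cdot2I_t.$$
So $\mathbb E\|\theta_t\|^2\le2I_t\le tr^2$. It follows that $\mathbb Ef(X_{t+1})=\mathbb E\langle\theta_t,\chi(X_{t+1})\rangle\le r^2\sqrt t$. Summing over $t$ completes the proof. ∎

**Lemma 7.** *Let $\varepsilon,\delta\in(0,1]$, and suppose $h:=h(2\varepsilon)\ge C_2(1+K(\delta))\log(5/\varepsilon)$ for a sufficiently large absolute constant $C_2$. Then*
$$R_T^*\ge c\,\varepsilon T\qquad\text{for all }T\le c\,\varepsilon^2h^2/\delta^4.$$

*Proof.* Let $E$ be the subspace defining $K(\delta)$, and let $P$ project onto $E^\perp$, so that $\|P\phi(x)\|\le\delta$. Cover the unit ball of $E$ by at most $(5/\varepsilon)^{K(\delta)}$ balls of radius $\varepsilon/2$. Among $e^h$ features that are $2\varepsilon$-separated, some $N\ge e^{h/2}$ have their $E$-components in the same ball. Their projections $z_i=P\phi(x_i)$ are then $\varepsilon$-separated.

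Let $G$ be standard Gaussian on the span of the $z_i$, and let $J:=\arg\max_i\langle G,z_i\rangle$. Put $p_i:=\mathbb P(J=i)$ and, when $p_i>0$, $g_i:=\mathbb E[G\mid J=i]$. Jensen's inequality gives $p_ie^{\langle u,g_i\rangle}\le e^{\|u\|^2/2}$. Taking $u=g_i$ yields $\|g_i\|^2\le2\log(1/p_i)$.

With an independent uniform sign $s$, define
$$\theta:=s\,g_J\,\mathbf 1\{p_J\ge N^{-4}\},\qquad f:=\theta/\sqrt{8\log N}.$$
Then $\|f\|_H\le1$. By Jensen's inequality again,
$$\mathbb Ee^{\langle u,\theta\rangle}\le\mathbb E\cosh\langle u,g_J\rangle\le\mathbb E\cosh\langle u,G\rangle=e^{\|u\|^2/2}.$$
Since $\theta\in E^\perp$, Lemma 6 applies with $\chi=P\phi/\sqrt{8\log N}$ and $r^2=\delta^2/(4h)$.

The law of $f$ is symmetric, so
$$\mathbb E\max f=\tfrac12\mathbb E(\max f-\min f)\ge\frac{\mathbb E\big[\langle g_J,z_J-z_1\rangle\mathbf 1\{p_J\ge N^{-4}\}\big]}{2\sqrt{8\log N}}.$$
Without the indicator, the numerator equals $\mathbb E\max_i\langle G,z_i\rangle$, which is at least $c\varepsilon\sqrt{\log N}$ by Fact 2. The indicator removes at most
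$$2\sum_{0<p_i<N^{-4}}p_i\sqrt{2\log(1/p_i)}\le2\sum_{p_i<N^{-4}}\sqrt{2p_i}\le3/N.$$
Since $N\ge(5/\varepsilon)^{C_2/2}$, this is at most half of the lower bound when $C_2$ is large. Thus $\mathbb E\max f\ge c_1\varepsilon$ for an absolute constant $c_1$. Lemma 6 gives $R_T^*\ge T(c_1\varepsilon-\delta^2\sqrt T/(4h))$, and the claim follows. ∎

**Lemma 8.** *For every $\varepsilon>0$,*
$$R_T^*\le C\Big(1+\varepsilon T+\sqrt{T\ell K(\varepsilon)(h(\varepsilon)+\ell)}\Big).$$

*Proof.* Let the initial active set be a maximal set of actions with $\varepsilon$-separated features. It has at most $e^{h(\varepsilon)}$ elements, and its best action is $\varepsilon$-optimal. Set $\rho=h(\varepsilon)+\ell$.

Phase $i=0,1,\dots$ lasts $2^i$ rounds and uses only its own data. In each round, play an active action maximizing $w$. By Fact 1, at the end of a completed phase every active $x$ has $w(x)^2\le4\gamma_T(\rho)2^{-i}$.

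The actions of a phase are determined when it begins. The noise in the ridge estimate at $x$ is therefore a weighted sum of the $\xi_s$ with predetermined weights, whose squares sum to at most $w(x)^2$. The bias is at most $\sqrt\rho\,w(x)$. By a union bound, with probability at least $1-1/T$, every active estimate at the end of every phase $i$ has error at most
$$\Big(\sqrt\rho+\sqrt{2\log(2T^2e^{h(\varepsilon)})}\Big)w(x)\le b_i:=6\sqrt{\rho\gamma_T(\rho)2^{-i}}.$$

After phase $i$, discard the actions whose estimate is more than $2b_i$ below the largest. On the event above, the best initial action survives, and all survivors are within $4b_i$ of it. Summing over phases gives $\mathbb ER_T\le4+\varepsilon T+C\sqrt{T\rho\gamma_T(\rho)}$. Now apply (11). ∎

**Proof of Theorem 2.** Lemma 5 with $\alpha=1/\beta$ gives $q_K=q$ and $p\le q$, and shows that $n_T$ has exponent $1/(1+\beta)$. Theorem 1 then gives $r^{\rm UCB}=\frac12+\frac1{1+\beta}$.

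For $q'>q$ and $p'>p$, apply Lemma 8 with $\varepsilon=T^{-1/(2+q'+p')}$. This gives $r^*\le1-1/(2+q'+p')$, and the upper bound follows by letting $q'\downarrow q$ and $p'\downarrow p$.

Now suppose $\beta p>1$. Take $0<p'<p$ and $q'>q$ close enough to $p$ and $q$ that
$$s':=2p'+4p'/q'-2>0.$$
There is a sequence $\varepsilon\to0$ along which $h(2\varepsilon)\ge\varepsilon^{-p'}$. Put $\delta=\varepsilon^{p'/q'}$. Since $q'>q_K$, we have $(1+K(\delta))\log(5/\varepsilon)=o(\varepsilon^{-p'})$. Lemma 7 therefore gives $R_T^*\ge c\varepsilon T$ at $T=\lfloor c\varepsilon^{-s'}\rfloor$, so $r^*\ge1-1/s'$. As $p'\uparrow p$ and $q'\downarrow q$, we have $s'\to2\beta p-2$.

If $p<q$, the upper bound gives $r^*<r^{\rm UCB}$. If $p=q$, then $2\beta p-2=2+2q$, so the two bounds on $r^*$ both equal $r^{\rm UCB}$. ∎

## Appendix D: Proof of Theorem 3

Suppose $k(x,y)=\sum_je_j(x)e_j(y)$ with $e_j^2\le b_j$. Then $\|\sum_jc_je_j\|_H^2\le\sum_jc_j^2$. Hadamard's inequality, used for the same purpose in [6], gives
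$$2\gamma_T(\rho)\le\sum_j\log(1+Tb_j/\rho). \tag{13}$$
In parts (a) and (b), let $N=\lfloor T^{1/(1+\beta)}\rfloor$, let $\theta_1,\dots,\theta_N$ be independent uniform signs, and let $a=c_\beta/\sqrt T$ for a small constant $c_\beta>0$.

**Part (a).** With $b_j=O(j^{-\beta})$, comparing (13) with an integral gives $\gamma_T(\rho)=O((T/\rho)^{1/\beta})$. Thus $n_T=O(T^{1/(1+\beta)})$, and Theorem 1 gives the upper bound. The displayed kernel has trigonometric eigenfunctions and eigenvalues $j^{-\beta}/(2\zeta(\beta))$, each with multiplicity two, so it satisfies the conditions.

For the lower bound, take
$$f(x)=a\sum_{j\le N}\theta_j\cos(2\pi3^jx).$$
Then $\|f\|_H^2\le\zeta(\beta)a^2N^{1+\beta}\le1$. By uniqueness of balanced ternary expansions, the Riesz product $\prod_{j\le N}(1+\theta_j\cos(2\pi3^jx))$ is a probability density on $[0,1]$, under which $\cos(2\pi3^jx)$ has mean $\theta_j/2$. Hence $\max f\ge aN/2$. Lemma 6 with $r^2=a^2N$ gives
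$$R_T^*\ge TaN\big(\tfrac12-c_\beta\big)=\Omega(N\sqrt T).$$

**Part (b).** Let $e_0(x)=\exp(-\frac12\sum_jj^{-\beta}x_j^2)$, which lies in $[e^{-\zeta(\beta)/2},1]$. The kernel has an expansion over finitely supported multi-indices $\mathbf i$, with
$$e_{\mathbf i}(x)=e_0(x)\prod_j\frac{(j^{-\beta/2}x_j)^{i_j}}{\sqrt{i_j!}},\qquad b_{\mathbf i}=\prod_j\frac{j^{-\beta i_j}}{i_j!}.$$
For $\tau\in(1/\beta,1)$, we have $\sum_{\mathbf i}b_{\mathbf i}^\tau\le\prod_{j\ge1}(1+C_\tau j^{-\beta\tau})<\infty$. Since $\log(1+u)\le u^\tau/\tau$, (13) gives $\gamma_T(\rho)=O((T/\rho)^\tau)$ uniformly in $d$. Using (3) with $\rho=T^{\tau/(1+\tau)}$ and letting $\tau\downarrow1/\beta$ proves the upper bound.

For the lower bound, take
$$f(x)=a\,e_0(x)\sum_{j\le N}\theta_jx_j.$$
Then $\|f\|_H^2\le a^2N^{1+\beta}\le1$. Choosing $x_j=\mathbf 1\{\theta_j=1\}$ shows that $\mathbb E\max f\ge e^{-\zeta(\beta)/2}aN/2$. Lemma 6 with $r^2=a^2N$ again gives $R_T^*=\Omega(N\sqrt T)$.

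**Part (c).** Let $m_j=\lceil2^{pj}\rceil$ and $N_j=\lceil2^{(q-p)j}\rceil+1$. On the compact product space $\mathcal X=\prod_{j\ge1}\{1,\dots,N_j\}^{m_j}$, define
$$k(x,y)=\sum_{j\ge1}\frac{4^{-j}}{m_j}\sum_{i\le m_j}\mathbf 1\{x_{ji}=y_{ji}\}.$$
Keeping only the levels $j\le J$ shows that
$$K(2^{-J})\le\sum_{j\le J}m_jN_j=O(2^{qJ}),\qquad h(2^{-J})\le\sum_{j\le J}m_j\log N_j=O(J^22^{pJ}). \tag{14}$$

Fix $J$, put $\Delta=2^{-J}/m_J$, and draw $z$ uniformly from $\{1,\dots,N_J\}^{m_J}$. The function
$$f_z(x)=\Delta\sum_{i\le m_J}\mathbf 1\{x_{Ji}=z_i\}$$
has norm at most one. Use standard Gaussian noise and the horizon $T=\lfloor N_J/(4\Delta^2)\rfloor=\Theta(2^{(2+q+p)J})$.

Let $T_i$ count the rounds in which coordinate $(J,i)$ of the action equals $z_i$. Let $\mathbb E_0$ denote expectation when the $i$th summand is removed from $f_z$. That law does not depend on $z_i$, so $\mathbb E_0T_i$ averages to $T/N_J$ over $z_i$. Pinsker's inequality gives
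$$\mathbb E_zT_i\le\mathbb E_0T_i+\frac T2\sqrt{\Delta^2\,\mathbb E_0T_i}.$$
By Jensen's inequality, the average of the right side over $z_i$ is at most $T/2+T/4$. Summing over $i$ yields $R_T^*\ge m_J\Delta T/4=2^{-J}T/4$. Hence $r^*\ge1-1/(2+q+p)$.

By (14), the exponents of $K$ and $h$ are at most $q$ and $p$, so Lemma 8 gives the reverse inequality. If either exponent were strictly smaller, Lemma 8 would contradict the lower bound. They therefore equal $q$ and $p$, and Lemma 5 shows that the information gain exponent is $1/\beta$. ∎
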